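# Kernel Learning under Gaussian Noise is Noisy Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cesa-Bianchi, Shalev-Shwartz and Shamir showed that Gaussian-kernel predictors can be learned online from two noisy copies of each instance, provided the noise is Gaussian with known covariance. Their proof transfers a regret inequality between two reproducing kernel Hilbert spaces. We show that no transfer is needed: their algorithm is ordinary two-copy linear regression, with the mean of the noisy feature vector serving as the clean instance. This gives a short, self-contained proof of their theorem, for the same algorithm, step size and regret bound. The proof also accounts for a cross term that the original analysis omits.

## 1 Introduction

A predictor trained on imprecise measurements is often judged on the quantities that were being measured. For linear predictors and the squared loss, two independent measurements of each instance are enough to cope with this, because they yield an unbiased estimate of the gradient. Kernel predictors are harder, since noise that is centered in the input space need not remain centered after a nonlinear feature mapping.

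In [3], Cesa-Bianchi, Shalev-Shwartz and Shamir handled unknown noise by drawing a random number of copies of each instance. In [2], they showed that two copies suffice for the Gaussian kernel when the noise has a known Gaussian distribution. This is Theorem 3 of [2], the main result of that paper. Both lines of work appear in the journal article [4]. Our detailed comparisons refer to the text of [2], and we know of no later simplification of its argument.

The proof in [2] uses a "parallel worlds" technique, presented there as distinct from the method of unbiased gradients. This raises the question of whether the kernel case needs a technique of its own. We show that it does not, and simplify the proof in two ways.

1. **A reduction replaces the transfer argument.** The kernel algorithm is the linear algorithm applied to suitable features, and the two make identical predictions. The term-by-term comparison of gradient sums in two spaces [2, Appendix D.2] disappears.
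2. **The auxiliary calculations shrink to a few lines.** The kernel identity [2, Lemma 4] says that covariances of independent Gaussians add. The norm comparison [2, Lemmas 5 and 6] needs only the distance from a point to a line, and its constant improves from $\sqrt5$ to $2$.

We prove the linear regret bound from scratch, so no lemma of [2] and no external regret bound is assumed.

Several ingredients come from earlier work. The algorithm, the surrogate kernel, the two-copy gradient estimate and the splitting of the comparator by sign are from [2]. The point-to-line estimate also occurs there, as one step of a longer calculation. Squared-distance potentials for gradient descent are standard [1, 8], as is their use with unbiased gradient estimates [5]. The expectation of a feature vector is known as a kernel mean embedding [7]. Muandet et al. [6] study learning with such embeddings as features, and record their closed form in the Gaussian case. Our contribution is the reduction, together with a device for absorbing the omitted cross term (Subsection 3.2).

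## 2 Framework and Notation

There are $T$ rounds. In round $t$ the learner commits to a predictor, and an adversary selects an example $(\mathbf x_t,y_t)\in\mathbb R^d\times\mathbb R$. The learner pays the squared loss $\ell(p,y)=(p-y)^2$ on this example, but observes only

$$\tilde{\mathbf x}_t=\mathbf x_t+\mathbf n_t,\qquad \tilde{\mathbf x}'_t=\mathbf x_t+\mathbf n'_t,\qquad \tilde y_t=y_t+n^y_t .$$

We write $\mathbb E_t$ for expectation given the earlier rounds and the current clean example. Under this conditioning, the three noise terms are independent and have mean zero. Throughout, we assume $\mathbb E[\tilde y_t^2]\le B_{\tilde y}^2$. By Jensen's inequality, this implies $\mathbb E[y_t^2]\le B_{\tilde y}^2$.

Regret is measured on the clean examples. As in [2, Theorem 3], the comparator is quantified outside the expectation, so it does not depend on the realized noise. When the clean sequence is fixed in advance, the comparator may depend on all of it, and in particular may be the best admissible predictor in hindsight. For a fixed comparator, our proofs also allow the examples to depend on earlier rounds.

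## 3 Overview of Techniques

This section describes the two ideas informally. Precise statements follow in Sections 4 and 5, and complete proofs are in the appendices.

### 3.1 Mean Features

Let $\Psi$ be the feature mapping of the target kernel $k$. The algorithm of [2] performs its updates with the feature mapping $\hat\Psi$ of a narrower kernel $\hat k$, chosen so that $\mathbb E\,\hat k(\mathbf a,\mathbf x+\mathbf n)=k(\mathbf a,\mathbf x)$.

The vector $\hat\Psi(\mathbf x+\mathbf n)$ is not an unbiased estimate of $\Psi(\mathbf x)$, which lies in another space. It is, however, an unbiased estimate of its own mean,

$$\Phi(\mathbf x)=\mathbb E\,\hat\Psi(\mathbf x+\mathbf n).$$

We therefore regard $\Phi(\mathbf x_t)$ as the clean instance of a linear problem. Since $\langle\hat\Psi(\mathbf a),\Phi(\mathbf x)\rangle=k(\mathbf a,\mathbf x)$, the predictions in this linear problem are exactly the desired kernel predictions.

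### 3.2 Shrinking the Comparator

The analysis of gradient descent needs the second moment of the residual $\tilde p-\tilde y$, where $\tilde p$ and $\tilde y$ are independent with means $p$ and $y$. This moment equals

$$\mathbb E[\tilde p^2]+\mathbb E[\tilde y^2]-2py .$$

The calculation preceding Eq. (12) of [2] omits the last term, which is positive when $p$ and $y$ have opposite signs. Bounding it by the first two terms preserves the $\sqrt T$ rate, but loses the stated constant.

We instead measure the distance from the iterate to a slightly shrunken copy of the comparator. With the right shrinkage factor, the cross term becomes part of a perfect square. This changes only the analysis, and leaves the algorithm as it is.

## 4 Setting 1: Noisy Linear Features

Let the clean instances $\phi_t$ lie in a real Hilbert space. In round $t$ the learner receives vectors $\mathbf z_t,\mathbf z'_t$ and a label $\tilde y_t$. These are conditionally independent, and satisfy

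$$\mathbb E_t\mathbf z_t=\mathbb E_t\mathbf z'_t=\phi_t,\qquad \|\mathbf z_t\|,\|\mathbf z'_t\|\le R,\qquad \mathbb E_t\tilde y_t=y_t,\qquad \mathbb E[\tilde y_t^2]\le B_{\tilde y}^2 .$$

Let $P$ be the projection onto the ball of radius $W>0$ about the origin. Two-copy linear regression is the iteration

$$\mathbf v_1=0,\qquad \mathbf v_{t+1}=P\Big(\mathbf v_t-2\eta\big(\langle\mathbf v_t,\mathbf z'_t\rangle-\tilde y_t\big)\mathbf z_t\Big).\tag{1}$$

We always use the step size

$$\eta=\frac{W}{2R\sqrt{MT}},\qquad\text{where } M=W^2R^2+B_{\tilde y}^2 .\tag{2}$$

**Theorem 1** *Under these assumptions, every fixed $\mathbf v$ with $\|\mathbf v\|^2\le W^2/2$ satisfies*

$$\mathbb E\left[\sum_{t=1}^T\ell(\langle\mathbf v_t,\phi_t\rangle,y_t)-\sum_{t=1}^T\ell(\langle\mathbf v,\phi_t\rangle,y_t)\right]\le 2WR\sqrt{MT}.$$

The proof is in Appendix A.

## 5 Setting 2: Gaussian Noise

Now let the instance noise be $\mathcal N(0,\Sigma)$ with $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)$ known. The target kernel is $k(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2/s^2)$, where $s^2>2\|\Sigma\|$. The surrogate kernel of [2] is

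$$\hat k(\mathbf x,\mathbf x')=R^2\exp\left(-\sum_{i=1}^d\frac{(x_i-x'_i)^2}{s^2-2\sigma_i^2}\right),\qquad R=\left(\prod_{i=1}^d\frac{s^2}{s^2-2\sigma_i^2}\right)^{1/4}.$$

Our $R$ is called $R_{\Sigma,s,d}$ in [2]. The strict inequality $s^2>2\|\Sigma\|$ is also a standing assumption there, since $\hat k$ is undefined at equality. Let $\Psi$ and $\hat\Psi$ be the feature mappings of $k$ and $\hat k$. We need just two properties of these kernels.

**Lemma 1** *For all $\mathbf a,\mathbf x\in\mathbb R^d$ and $\mathbf n\sim\mathcal N(0,\Sigma)$,*

$$\text{(i)}\quad \mathbb E\,\hat k(\mathbf a,\mathbf x+\mathbf n)=k(\mathbf a,\mathbf x),\qquad\qquad \text{(ii)}\quad 0\le\hat k(\mathbf a,\mathbf x)\le R^2k(\mathbf a,\mathbf x)\le R^2 .$$

The proof is in Appendix B. The learner is the following.

**Algorithm 1** (Algorithm 2 of [2]). Given $W$ and $\eta$, do the following for $t=1,\dots,T$.

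1. Output $\mathbf w_t=\sum_{i<t}\alpha_i\Psi(\tilde{\mathbf x}_i)$.
2. Observe $\tilde{\mathbf x}_t,\tilde{\mathbf x}'_t,\tilde y_t$, and set $\alpha_t=-2\eta\big(\sum_{i<t}\alpha_i\hat k(\tilde{\mathbf x}_i,\tilde{\mathbf x}'_t)-\tilde y_t\big)$.
3. Compute $r_t=\sum_{i,j\le t}\alpha_i\alpha_j\hat k(\tilde{\mathbf x}_i,\tilde{\mathbf x}_j)$. If $r_t>W^2$, multiply $\alpha_1,\dots,\alpha_t$ by $W/\sqrt{r_t}$.

A comparator is a finite sum $\mathbf u=\sum_i a_i\Psi(\mathbf b_i)$ with real coefficients. In [2] the points $\mathbf b_i$ are the clean instances, but any fixed points will do. Write $\mathbf u=\mathbf u_+-\mathbf u_-$, where

$$\mathbf u_+=\sum_{i:a_i>0}a_i\Psi(\mathbf b_i),\qquad \mathbf u_-=\sum_{i:a_i<0}|a_i|\Psi(\mathbf b_i).$$

Let $\beta_{\mathbf u}$ be the angle between $\mathbf u_+$ and $\mathbf u_-$, or $\pi/2$ if either vanishes. Since $k\ge0$, we have $\beta_{\mathbf u}\le\pi/2$.

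**Theorem 2** *Fix $B_{\mathbf w}>0$ and $\beta\in(0,\pi/2]$. Run Algorithm 1 with any $W\ge 2B_{\mathbf w}R/\sin\beta$, and with $\eta$ as in Eq. (2). Then every comparator $\mathbf u$ with $\|\mathbf u\|\le B_{\mathbf w}$ and $\beta_{\mathbf u}\ge\beta$ satisfies*

$$\mathbb E\left[\sum_{t=1}^T\ell(\langle\mathbf w_t,\Psi(\mathbf x_t)\rangle,y_t)-\sum_{t=1}^T\ell(\langle\mathbf u,\Psi(\mathbf x_t)\rangle,y_t)\right]\le 2WR\sqrt{(W^2R^2+B_{\tilde y}^2)\,T}.$$

The proof is in Appendix C. Theorem 3 of [2] has the same conclusion under the stronger requirement $W\ge\sqrt5\,B_{\mathbf w}R/\sin\beta$, so it follows.

The asymptotic form stated in [2] follows as well. From $1+x\le e^x$ we get

$$R\le\exp\left(\frac{d\|\Sigma\|}{2(s^2-2\|\Sigma\|)}\right).$$

Hence, if $s^2=\Omega(d)$, $\|\Sigma\|=O(1)$ and $B_{\tilde y}=O(1)$, then $R$ stays bounded as $d$ grows. The regret is then $O(W^2\sqrt T)$ for $W$ bounded away from zero.

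### 5.1 Extension to Mixtures of Gaussian Kernels

The proof of Theorem 2 uses the kernels only through Lemma 1, whose two properties survive mixing. Let $k_\tau$ be the Gaussian kernel with $s^2=1/\tau$, and let $\hat k_\tau$ and $R_\tau$ be its surrogate and constant. Let $\mu$ be a nonnegative measure of mass at most one on $(0,\tau_0]$, where $2\tau_0\|\Sigma\|<1$, and put

$$k=\int k_\tau\,\mu(d\tau),\qquad \hat k=\int\hat k_\tau\,\mu(d\tau).$$

Property (i) holds for this pair by Tonelli's theorem. Property (ii) holds for any $R\ge R_{\tau_0}$, because $R_\tau$ is nondecreasing in $\tau$. Thus Theorem 2 applies to these radial kernels with no further lemmas.

For example, take $\Sigma=\sigma^2I$, and let $\mu$ have density $d\,e^{-\tau d}$ on $(0,\kappa/d]$, where $4\sigma^2\kappa<d$. Then

$$R_{\kappa/d}=(1-2\sigma^2\kappa/d)^{-d/4}\le e^{\sigma^2\kappa}.$$

Choosing $R=e^{\sigma^2\kappa}$ recovers [2, Theorem 5], in whose formulas $\sigma$ should be read as the variance $\sigma^2$.

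## A Proof of Theorem 1

Set

$$\lambda=2\eta R^2=\frac{WR}{\sqrt{MT}},\qquad c=\frac1{1+\lambda},\qquad D_t=\mathbb E\|\mathbf v_t-c\mathbf v\|^2 .$$

Fix a round $t$, and abbreviate $p=\langle\mathbf v_t,\phi_t\rangle$, $q=\langle\mathbf v,\phi_t\rangle$, $y=y_t$ and $e=\langle\mathbf v_t,\mathbf z'_t\rangle-\tilde y_t$. The point $c\mathbf v$ lies in the ball, so projecting does not increase the distance to it. Hence

$$\|\mathbf v_{t+1}-c\mathbf v\|^2\le\|\mathbf v_t-c\mathbf v\|^2-4\eta\,e\,\langle\mathbf v_t-c\mathbf v,\mathbf z_t\rangle+4\eta^2R^2e^2 .$$

Conditional independence and the bound $|\langle\mathbf v_t,\mathbf z'_t\rangle|\le WR$ give

$$\mathbb E_t\big[e\,\langle\mathbf v_t-c\mathbf v,\mathbf z_t\rangle\big]=(p-y)(p-cq),\qquad \mathbb E[e^2]\le M-2\,\mathbb E[py].$$

Taking expectations and dividing by $2\eta$, we obtain

$$\mathbb E\big[2(p-y)(p-cq)+2\lambda py\big]\le\frac{D_t-D_{t+1}}{2\eta}+\lambda M.\tag{3}$$

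Because $c\lambda=1-c$, expanding both sides verifies the identity

$$(p-y)^2-(q-y)^2=\big[2(p-y)(p-cq)+2\lambda py\big]+\lambda^2y^2-(p-cq+\lambda y)^2-(1-c^2)q^2 .$$

Discard the last two terms, which are nonpositive, then apply Eq. (3) and sum over $t$. Since $D_1\le W^2/2$, the expected regret is at most

$$\frac{W^2}{4\eta}+\lambda MT+\lambda^2B_{\tilde y}^2T=\frac32WR\sqrt{MT}+\frac{(WRB_{\tilde y})^2}{M}.$$

Finally, $M\ge2WRB_{\tilde y}$, so the last term is at most $\frac12WRB_{\tilde y}\le\frac12WR\sqrt{MT}$. ∎

## B Proof of Lemma 1

Let $\gamma_A$ be the density of $\mathcal N(0,A)$, and let $C=(\pi s^2)^{d/2}$. The definitions of the two kernels read

$$k(\mathbf a,\mathbf x)=C\,\gamma_{s^2I/2}(\mathbf a-\mathbf x),\qquad \hat k(\mathbf a,\mathbf x)=C\,\gamma_{s^2I/2-\Sigma}(\mathbf a-\mathbf x).$$

The function $\mathbb E\,\gamma_{s^2I/2-\Sigma}(\,\cdot-\mathbf n)$ is the density of a sum of independent centered Gaussians with covariances $s^2I/2-\Sigma$ and $\Sigma$. It therefore equals $\gamma_{s^2I/2}$, which proves (i). Property (ii) is immediate from $0<s^2-2\sigma_i^2\le s^2$ and $k\le 1$. ∎

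## C Proof of Theorem 2

**The reduction.** By Lemma 1(ii), $\|\hat\Psi(\mathbf x)\|\le R$ for all $\mathbf x$, so the mean $\Phi(\mathbf x)=\mathbb E\,\hat\Psi(\mathbf x+\mathbf n)$ exists. The vectors

$$\phi_t=\Phi(\mathbf x_t),\qquad \mathbf z_t=\hat\Psi(\tilde{\mathbf x}_t),\qquad \mathbf z'_t=\hat\Psi(\tilde{\mathbf x}'_t)$$

satisfy the assumptions of Section 4. Define $\mathbf v_t$, $\mathbf v$ and $\mathbf v_\pm$ by replacing $\Psi$ with $\hat\Psi$ in the sums defining $\mathbf w_t$, $\mathbf u$ and $\mathbf u_\pm$. Then steps 2 and 3 of Algorithm 1 are exactly the iteration (1).

By Lemma 1(i), $\langle\hat\Psi(\mathbf a),\Phi(\mathbf x)\rangle=\langle\Psi(\mathbf a),\Psi(\mathbf x)\rangle$ for all $\mathbf a,\mathbf x$. By linearity,

$$\langle\mathbf v_t,\phi_t\rangle=\langle\mathbf w_t,\Psi(\mathbf x_t)\rangle,\qquad \langle\mathbf v,\phi_t\rangle=\langle\mathbf u,\Psi(\mathbf x_t)\rangle .$$

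The regrets in Theorems 1 and 2 are thus the same quantity. It remains only to check that $\|\mathbf v\|^2\le W^2/2$.

**The norm of the comparator.** The distance from $\mathbf u_+$ to the span of $\mathbf u_-$ is $\|\mathbf u_+\|\sin\beta_{\mathbf u}$, and it is at most $\|\mathbf u_+-\mathbf u_-\|\le B_{\mathbf w}$. The same holds with the two vectors exchanged, so $\|\mathbf u_\pm\|\le B_{\mathbf w}/\sin\beta$.

The sums $\mathbf v_\pm$ have nonnegative coefficients. Lemma 1(ii), applied term by term, therefore gives $\langle\mathbf v_+,\mathbf v_-\rangle\ge0$ and $\|\mathbf v_\pm\|^2\le R^2\|\mathbf u_\pm\|^2$. Hence

$$\|\mathbf v\|^2\le\|\mathbf v_+\|^2+\|\mathbf v_-\|^2\le\frac{2R^2B_{\mathbf w}^2}{\sin^2\beta}\le\frac{W^2}{2},$$

and Theorem 1 gives the claimed bound. ∎
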